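# Non-penalized generalized fiducial variable selection over nearly saturated models: a sharp threshold for the model size

Claude

*Autonomous unpublished manuscript*

**Abstract.** The $\varepsilon$-admissible subsets (EAS) method of Williams and Hannig places a generalized fiducial distribution on the submodels of a linear regression without penalizing their size. They proved strong selection consistency when candidate models have at most $n^\alpha$ covariates, with $\alpha<1$ and $n^\alpha\log p=O(n)$. We prove a theorem for arbitrary designs that contains theirs. For correlated Gaussian designs it allows candidate models of size $n-o(n)$, with $p$ ranging from any power of $n$ above the first to nearly exponential. For independent Gaussian designs and the method's default tuning we locate the point at which consistency ends. If the error variance satisfies $2\pi e\sigma^2>1$, the probability of the true model passes from one to zero as the size limit crosses
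$$n-(1+o(1))\,\frac{n\log(2\pi e\sigma^2)}{\log n+1.1\log\log p}.$$
With no size limit the method is inconsistent for every $\sigma$. The proofs rest on a covering property of Gaussian designs, through which admissibility offsets the number of large models.

## 1. Introduction

A variable selection procedure must contend with roughly $p^m$ candidate models of each size $m$. The usual remedy is to discount each of them by a power of that number. This is done in the extended BIC of Chen and Chen (2008), in the priors of Castillo, Schmidt-Hieber and van der Vaart (2015) and Yang, Wainwright and Jordan (2016), and in the fiducial procedure of Lai, Hannig and Lee (2015).

Williams and Hannig (2019), henceforth WH, use no such discount. Their EAS method discards a coefficient vector whenever fewer covariates can reproduce its fit to a precision $\varepsilon$. Their main theorem shows that the generalized fiducial probability of the true model tends to one, provided that only models of size at most $K=n^\alpha$ compete. Their conditions force $K\log p=O(n)$, and they point out that their control of the residual sum of squares breaks down at sizes of order $n$. The method has since been extended to vector autoregressions (Williams, Xie and Hannig, 2023) and multivariate responses (Koner and Williams, 2023), and modified by Zhao, Liang and Li (2023). To our knowledge, no EAS result allows models of size proportional to $n$ when $p\gg n$, or says whether a size limit is needed.

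We address both questions for the original method. As an example, take an independent Gaussian design with $p=\exp(n^{0.4})$ and $\sigma=1$. The theorem of WH allows $K$ of order at most $n^{0.6}$. Theorem 3.9 below shows that, with the default $\varepsilon$ and enough signal for the true model to be admissible, consistency holds for $K=n-2n/\log n$. For $K=n-1.9\,n/\log n$ it fails at every signal strength.

The intuition is that a fit on $m$ covariates is compared with *every* model of size $m-1$, and not only with its own submodels. A larger $p$ creates more competitors, but it also makes the smaller models fill $\mathbb R^n$ more densely, so that each competitor is less likely to be admissible. For Gaussian designs the two effects cancel to leading order.

To make this precise we need the worst-case error of sparse approximation by the columns of the design. Lower bounds on such errors appear in Fletcher et al. (2006), Akçakaya and Tarokh (2008), and Mulayoff and Michaeli (2019). The last paper also gives worst-case upper bounds for block-diagonal dictionaries at sparsity up to $n/3$. Here we need an upper bound for a random design with dependent columns, at sparsity up to $n-o(n)$. Our proof starts from the second moment method, as used for sparse regression codes by Venkataramanan and Tatikonda (2017). It then exposes fresh columns in several rounds, in the spirit of Alweiss et al. (2021).

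Section 2 describes the method. Section 3 discusses the conditions and states the results, and Section 4 lists their limitations. All proofs are in the appendix.

## 2. Methodology

Let $X$ be an $n\times p$ matrix with unit-norm columns $x_1,\dots,x_p$, where $p\ge2$, and let
$$Y=\mu_0+\xi,\qquad \mu_0=X_{M_o}\beta^0_{M_o},\qquad \xi\sim \mathrm N_n(0,\sigma^2I_n).$$
Here $\sigma>0$ is fixed and unknown, $X_{M_o}$ has full column rank, and $s=|M_o|\geq1$. Put $\beta_{\min}=\min_{j\in M_o}|\beta_j^0|$.

For a subset $M$ we always write $m=|M|$ and $k=n-m$. Let $\mathcal V_M$ be the span of its columns and $H_M$ the projection onto $\mathcal V_M$. Define
$$R_M=\|(I_n-H_M)y\|,\quad \widehat\sigma_M^2=R_M^2/k,\quad \Lambda_M=\operatorname{tr}(H_MXX'),\quad \Delta_M=\|(I_n-H_M)\mu_0\|^2,$$
and $\mathcal S_t=\{Xb:\|b\|_0\le t\}$. Norms are Euclidean for vectors and spectral for matrices. The following is Definition 2.1 of WH, expressed through fitted values.

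**Definition 2.1.** Given $\varepsilon_M>0$, a vector $\mu=X_M\beta_M$ is *admissible*, written $h_M(\mu)=1$, if $\frac12\|X'(\mu-v)\|^2\ge\varepsilon_M$ for all $v\in\mathcal S_{m-1}$. Otherwise $h_M(\mu)=0$.

A subset with linearly dependent columns has no admissible vector, so we consider only candidates of full rank. The generalized fiducial weight of $M$, from equations (6) and (7) of WH, is
$$w(M)=\bar w(M)\,\mathrm E\big(h_M(\mu_M)\big),\qquad \bar w(M)=\pi^{m/2}\,\Gamma(k/2)\,R_M^{-(k-1)}.\tag{1}$$
The expectation is taken with $y$ fixed, over
$$\mu_M=H_My+R_MZ/\sqrt V,\qquad Z\sim \mathrm N_n(0,H_M),\quad V\sim\chi^2_k\ \text{ independent}.\tag{2}$$
For a size limit $K$ with $s\le K\le n-1$, the EAS distribution is
$$r_K(M|y)=w(M)\Big/\sum_{1\le |M'|\le K}w(M').$$
The choice $K=n-1$ admits every model for which (1) is defined. The precision $\varepsilon_M$ may depend on the data. The default of WH is
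$$\varepsilon_M=\Lambda_M\widehat\sigma_M^2\Big(\frac{n^{0.51}}9+m\,\frac{\log(p\pi)^{1.1}}9-p_o\Big)_+,\tag{3}$$
in which we allow any $0\le p_o\le\sqrt n$.

### 2.1. Remarks on computation

Our results concern the exact function $h_M$. A local search for the best $v\in\mathcal S_{m-1}$ can wrongly declare a vector admissible. Since our treatment of large models uses the global minimum, it does not automatically apply to such approximations.

## 3. Theoretical results

Limits are taken as $n\to\infty$. A condition involving random quantities is required to hold with probability tending to one.

### 3.1. Discussion of the conditions

Fix a sequence $L\ge\log p$ with $L\to\infty$. The first condition asks that the true model be sparse and admissible.

**Condition 3.1.** $sL\le n/100$ and $\mathrm E(h_{M_o}(\mu_{M_o}))\ge1/2$.

A competitor can be ruled out in two ways. Call $M\ne M_o$ *separated* if there is $J\subset M\cap M_o$ such that, with $d=\max(m,s)-|J|$,
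$$dL\le n/100\quad\text{and}\quad\|(I_n-H_J)(\mu-\mu_0)\|^2\ge100\,\sigma^2dL\ \text{ for all admissible }\mu\in\mathcal V_M.\tag{4}$$
For the second way, define
$$\psi_M=\frac{2\varepsilon_M}{\|X\|^2\widehat\sigma_M^2},\qquad \delta_t=\max_{\|z\|=1}\operatorname{dist}(z,\mathcal S_t),\qquad \Xi_m=\log\Big\{\binom pm\delta_{m-s-1}^{\,n-m}\Big\},$$
and $\kappa=\log(2\pi e\sigma^2)$. Call $M$ *covered* if $s<m<n$ and
$$k\log\frac{\psi_M}{30n}\ \ge\ 2\,\Xi_m+m\kappa_++2n^{2/3}.\tag{5}$$
The quantity $e^{\Xi_m}$ is the number of models of size $m$, discounted by how well the smaller models fill $\mathbb R^n$.

**Condition 3.2.** Every $M\ne M_o$ with $m\le K$ is separated or covered.

These conditions are weaker than those of WH even for small models. The true size may be of order $n/\log p$, instead of a power of $\log n$. If $m\le s$, the choice $J=M\cap M_o$ shows that $\Delta_M\ge100\sigma^2|M_o\setminus M|L$ suffices, whereas WH require $\Delta_M/(s\log p)\to\infty$. The main gain, however, comes from (5), which does not require $m\log p=O(n)$. We verify it for the following designs.

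**Condition 3.3.** The matrix $X$ is independent of $\xi$, and is obtained by rescaling the columns of a matrix with independent $\mathrm N_p(0,\Sigma)$ rows. For fixed $\tau,c_0>0$, we have $\Sigma_{jj}=1$, $\lambda_{\min}(\Sigma)\ge\tau^2$ and $p\ge n^{1+c_0}$.

### 3.2. Main result

The first two lemmas deal with the two kinds of competitor. They hold uniformly in $X$ and $\mu_0$, and so also for a random design independent of $\xi$.

**Lemma 3.4.** *Suppose $sL\le n/100$. With probability tending to one,*
$$\sum_{M\text{ separated}}w(M)\le e^{-L}\,\bar w(M_o),$$
*and $\widehat\sigma_M^2\ge0.9\sigma^2$ for all $M$ with $mL\le n/100$.*

**Lemma 3.5.** *Suppose $sL\le n/100$. Then $\sum_{M\text{ covered}}w(M)/\bar w(M_o)\to0$ in probability.*

Together they give a result for every design.

**Theorem 3.6.** *Under Conditions 3.1 and 3.2, $r_K(M_o|Y)\to1$ in probability. The hypotheses of the main theorem of WH imply these two conditions with $K=\lfloor n^\alpha\rfloor$ and a suitable $L$.*

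The next lemma is the cancellation described in the introduction. It should be compared with the trivial bound $\Xi_m\le m\log p$.

**Lemma 3.7.** *Let $p\ge n^{1+c_0}$. Suppose the columns of $X$ are nonzero multiples of $a_j+g_j$, where the $g_j$ are independent $\mathrm N_n(0,I_n)$ vectors and the $a_j$ are fixed with $\|a_j\|^2\le Bn$. There is $C=C(B,c_0)$ such that, with probability tending to one uniformly in $(a_j)$, every $m$ with $s<m\le n-n/\log^2n$ satisfies*
$$\Xi_m\le C\,\frac nk\,(n+s\log p).\tag{6}$$
*If $B=0$, these $m$ also satisfy*
$$\Xi_m\le C\Big\{k\log\frac{en}k+\frac nk\,s\log p+\frac n{\log n}\Big\}.\tag{7}$$

**Theorem 3.8.** *Assume Condition 3.3. There are $c,C>0$, depending only on $(\tau,c_0,\sigma)$, with the following property. Put $m_o=\lfloor cn/\log p\rfloor$. Suppose $s\le m_o$, $K\le n-n/\log^2n$,*
$$\psi_M\ge\begin{cases}C\log p,& m\le m_o,\\ n\exp(Cn^2/k^2),& m_o<m\le K,\end{cases}\tag{8}$$
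*and $\beta_{\min}^2\ge C(\log p+n\varepsilon_{M_o}/p)$. Then $r_K(M_o|Y)\to1$ in probability.*

For $K\le(1-\eta)n$ with $\eta>0$ fixed, the second line of (8) asks only that $\psi_M$ exceed a constant multiple of $n$, however large $p$ is. Two choices of $\varepsilon_M$ illustrate the theorem.

First, suppose $\min_j\|X'x_j\|/\|X\|$ is bounded away from zero, as it is for independent and equicorrelated designs with $\log p=o(n)$. The default (3) then has $\psi_M\gtrsim m(\log p)^{1.1}$, so it satisfies (8) for some $K=n-o(n)$.

Second, suppose $\|X\|^2=O(p/n)$ and equality holds in (8). The signal requirement becomes $\beta_{\min}^2\gtrsim\log p$. With unit-norm columns, this is the smallest order at which any method recovers the support (Wainwright, 2009).

Our main result determines how far the size limit can be raised under the default tuning.

**Theorem 3.9.** *Assume Condition 3.3 with $\Sigma=I_p$, let $s\log p=o(n/\log n)$, and use the default precision (3). Put $G_n=\log n+1.1\log\log p$.*

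*(i) There is $C=C(c_0,\sigma)$ such that $r_K(M_o|Y)\to1$ in probability whenever $\beta_{\min}^2\ge Cs\{n^{0.51}+s(\log p)^{1.1}\}$ and*
$$\liminf\frac{(n-K)G_n}{n}>\max\{0,\log(2\pi e\sigma^2)\}.$$

*(ii) Whatever the coefficients $\beta^0_{M_o}$, $r_K(M_o|Y)\to0$ in probability if $K=n-1$, or if*
$$\limsup\frac{(n-K)G_n}{n}<\log(2\pi e\sigma^2).$$

The signal level in (i) is of order $n\varepsilon_{M_o}/p$, the level at which the true model becomes admissible under (3). The threshold involves $\sigma$ because ratios of the weights (1) are not invariant under a change of units for $y$.

## 4. Concluding remarks

For Gaussian designs, admissibility controls the multiplicity of models almost up to saturation. Under the default tuning and independent covariates, only the largest $O(n/\log n)$ model sizes need to be excluded, and some exclusion is necessary.

Several questions remain open. When $2\pi e\sigma^2\le1$, Theorem 3.9 places the transition within $o(n/\log n)$ of $n$ but does not give its order. The exact constant is established only for independent covariates. For a general fixed design, Theorem 3.6 reduces the problem to bounding $\delta_t$, which need not be small. Finally, we do not know whether a computationally tractable relaxation of $h_M$ retains the cancellation.

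## Appendix A: Proofs

Throughout, $n$ is large. The constants $c,C$ may change from line to line and depend at most on $(\sigma,\tau,c_0,B)$. We first record some standard facts.

The chi-square distribution satisfies
$$\mathrm P(\chi_k^2\le x)\le(ex/k)^{k/2},\qquad \mathrm E\chi_k^{-a}=2^{-a/2}\frac{\Gamma((k-a)/2)}{\Gamma(k/2)}\quad(a<k),\tag{9}$$
and, for $x\le1$,
$$\mathrm P(\chi_k^2\le x)\ge e^{-1/2}\frac{(x/2)^{k/2}}{\Gamma(k/2+1)}\ge e^{-1/2}\Big(\frac x{2k}\Big)^{k/2}.\tag{10}$$
Let $F_{k,i}$ be the $\mathrm{Beta}(k/2,i/2)$ distribution function, with $i=0$ denoting the point mass at one. Lemma 2.2 of Dasgupta and Gupta (2003) gives
$$F_{k,i}(x)\le\{e(k+i)x/k\}^{k/2}.\tag{11}$$
Integrating the tail bound in (9) gives $\mathrm E\chi_l^{-a}\le\frac l{l-a}(e/l)^{a/2}\le(e^5/l)^{a/2}$ for $0<a\le l-\frac12$. Since $F_{k,i}^r\le F_{k,i}^{a/k}$ when $a\le rk$, it follows that
$$\mathrm E\big[F_{k,i}(u^2/\chi_l^2)^r\big]\le\Big\{\frac{e^6(k+i)u^2}{kl}\Big\}^{a/2},\qquad 0<a\le\min(rk,\,l-\tfrac12).\tag{12}$$

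Let $\gamma$ denote standard Gaussian measure, and let $A,A'$ be Borel sets. If $g,g'$ are jointly Gaussian standard vectors with cross-covariance $\theta I$, $0\le\theta\le1$, then hypercontractivity (Nelson, 1973) gives
$$\mathrm P(g\in A,\ g'\in A')\le\{\gamma(A)\gamma(A')\}^{1/(1+\theta)}.\tag{13}$$
Gaussian concentration (Maurey, 1991) gives
$$\gamma(A)\,\gamma\{v:\operatorname{dist}(v,A)\ge x\}\le e^{-x^2/4}.\tag{14}$$
Hölder's inequality, applied to the likelihood ratio of a shift, gives for every $\theta>0$
$$\gamma(A+z)\ge\gamma(A)^{1+\theta}\exp\{-(1+1/\theta)\|z\|^2/2\}.\tag{15}$$
Finally, when $s=o(n)$, with probability tending to one
$$\|\xi\|^2\le2n\sigma^2,\qquad \Big|\frac{R_{M_o}^2}{\sigma^2(n-s)}-1\Big|\le n^{-0.4}.\tag{16}$$

**Proof of Lemma 3.4.** Consider pairs $(M,J)$ with $J\subset M\cap M_o$ and $d=\max(m,s)-|J|\ge1$, and put $U=M\cup M_o$. A pair is determined by $M\setminus J$ and $M_o\setminus J$. Hence at most $(p+1)^{2d}\le e^{3dL}$ pairs have a given $d$.

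The projection $H_U-H_J$ has rank at most $2d$, and $\mathrm P(\chi^2_{2d}>9dL)\le5^de^{-3.6dL}$. So, with probability tending to one, (16) holds and
$$\|(H_U-H_J)\xi\|^2\le9\sigma^2dL\quad\text{for all pairs}.$$
On this event $R_M^2\ge R_U^2\ge R_{M_o}^2-9\sigma^2dL$. Taking $J=\emptyset$ proves the claim about $\widehat\sigma_M^2$.

Now let $(M,J)$ satisfy (4). Every admissible $\mu\in\mathcal V_M$ has
$$\|(I_n-H_J)(y-\mu)\|^2=R_U^2+\|(H_U-H_J)\xi-(I_n-H_J)(\mu-\mu_0)\|^2\ge T,$$
where $T=R_U^2+49\sigma^2dL$. Under (2), the left side is $R_M^2(1+V'/V)$, where $V'\sim\chi^2_{m-|J|}$ is independent of $V$. Chernoff's bound gives $\mathrm P(V'\ge xV)\le2^{d/2}(1+x/2)^{-k/2}$ for $x\geq 0$. With $x=(T/R_M^2-1)_+$ we obtain
$$R_M^{-(k-1)}\mathrm E(h_M(\mu_M))\le2^{d/2}\Big(\frac{R_M^2+T}2\Big)^{-(k-1)/2}\le2^{d/2}\big(R_{M_o}^2+15\sigma^2dL\big)^{-(k-1)/2}.$$
Here $m,s=o(n)$, $|m-s|\le d$ and $R_{M_o}^2\sim n\sigma^2$. Since $\Gamma(x+\frac12)/\Gamma(x)\sim\sqrt x$,
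$$\pi^{(m-s)/2}\frac{\Gamma(k/2)}{\Gamma((n-s)/2)}R_{M_o}^{m-s}\le C^d.$$
Using $dL\le n/100$ and $\log(1+x)\ge0.9x$ for $0\le x\le0.2$, we conclude that
$$\frac{w(M)}{\bar w(M_o)}\le C^d\Big(1+\frac{15\sigma^2dL}{R_{M_o}^2}\Big)^{-(k-1)/2}\le C^de^{-6dL}.$$
The sum over pairs is at most $\sum_{d\ge1}C^de^{-3dL}\le e^{-L}$. $\blacksquare$

**Proof of Lemma 3.5.** Fix $m$. Let $\psi^*$ be the nonrandom value of $\psi_M$ giving equality in (5), and put $\delta=\delta_{m-s-1}>0$ and $Q^2=\psi^*/(k\delta^2)$. Then
$$\binom pm\delta^k(30n/\psi^*)^{k/2}=\exp(-m\kappa_+/2-n^{2/3}).\tag{17}$$
Let $M$ be covered and let $\mu\in\mathcal V_M$ be admissible. Since $\mu_0+\mathcal S_{m-s-1}\subset\mathcal S_{m-1}$,
$$R_M\sqrt{\psi^*/k}\le\frac{\sqrt{2\varepsilon_M}}{\|X\|}\le\operatorname{dist}(\mu,\mathcal S_{m-1})\le\delta\,\|\mu-\mu_0\|.$$
That is, $\|\mu-\mu_0\|\ge QR_M$.

For any fixed $M$, $R_M^2/\sigma^2$ is stochastically at least $\chi_k^2$. By (9),
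$$\mathrm P(Q^2R_M^2<8n\sigma^2)\le\delta^k(8en/\psi^*)^{k/2}.$$
By (17), the union of these events over all $M$ with $s<m<n$ has probability at most $ne^{-n^{2/3}}$. Outside that union, and on (16), every admissible $\mu$ in a covered model satisfies $\|y-\mu\|\ge QR_M/2$. Under (2), $R_M^2/\|y-\mu_M\|^2$ has distribution function $F_{k,m}$. Hence (11) gives
$$\mathrm E(h_M(\mu_M))\le\delta^k(4en/\psi^*)^{k/2}.\tag{18}$$

Next, (9) bounds the sampling expectation of $\bar w(M)$ by $\pi^{(m+1)/2}(2\sigma^2)^{-(k-1)/2}$. On (16), Stirling's lower bound gives
$$\bar w(M_o)\ge w_*:=\pi^{(s+1)/2}(2\sigma^2)^{-(n-s-1)/2}\exp\{-(n-s)/2-n^{0.6}\}.$$
Therefore
$$\mathrm E_y\bar w(M)/w_*\le\exp\{(m-s)\kappa/2+k/2+n^{0.6}\}.$$
Multiply by the nonrandom bound (18) and sum over all $M$ with $s<m<n$. By (17) and $4e^2<30$, the total is at most $n\exp(n^{0.6}-n^{2/3})\to0$. Markov's inequality finishes the proof. $\blacksquare$

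**Proof of Theorem 3.6.** Condition 3.1 gives $w(M_o)\ge\bar w(M_o)/2$, so the first claim follows from Lemmas 3.4 and 3.5.

For the second claim we use the following consequences of the four conditions of WH, listed in their order.

- (W1) $\|X'(\mu_0-v)\|\ge3\sqrt{2\varepsilon_{M_o}}$ for all $v\in\mathcal S_{s-1}$.
- (W2) $s\le n^\alpha$, and $\Delta_M/(s\log p)\to\infty$ uniformly over $M\ne M_o$ with $m\le s$.
- (W3) If $m>s$, some $v\in\mathcal S_{m-1}$ has $\|X'(H_M\mu_0-v)\|<\sqrt{2\varepsilon_M}/3$.
- (W4) If $s\le m\le n^\alpha$, then $29(n^\alpha+m\log p)\le\varepsilon_M/(18\Lambda_M\widehat\sigma_M^2)\le n/4$.

Take $L=\max(\log p,\omega_n)$. Let $\omega_n\to\infty$ so slowly that $\omega_ne^{\omega_n}\le n^\alpha$ and (W2) holds with $L$ in place of $\log p$. Then $mL\le n^\alpha+m\log p$ for all $m\le p$. By (W4), $mL\le n/100$ for $s\le m\le n^\alpha$.

Under the joint law of $Y$ and (2), $\|X'(\mu_{M_o}-\mu_0)\|^2=O_P(\Lambda_{M_o})$, which is $o_P(\varepsilon_{M_o})$ by (W4). With (W1) this gives Condition 3.1.

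We show that every competitor is separated with $J=\emptyset$. If $m\le s$, this follows from $\|\mu-\mu_0\|^2\ge\Delta_M$ and (W2). If $m>s$ and $\mu$ is admissible, (W3) gives $\|X'(\mu-H_M\mu_0)\|^2\ge8\varepsilon_M/9$. Since $\|X'v\|^2\le\Lambda_M\|v\|^2$ on $\mathcal V_M$, (W4) and Lemma 3.4 yield
$$\|\mu-\mu_0\|^2\ge\|\mu-H_M\mu_0\|^2\ge16\cdot29\,\widehat\sigma_M^2mL\ge100\,\sigma^2mL.\qquad\blacksquare$$

Lemma 3.7 needs two auxiliary results, both stated in its setting. Write $\widetilde X$, $\mathbf A$ and $\mathbf G$ for the matrices with columns $a_j+g_j$, $a_j$ and $g_j$. Split the columns into a *reserve* of size $\lceil p/\log n\rceil$ and a *pool* of the remaining $p_1$. The first result shows that sparse combinations of the pool come close to a set of substantial Gaussian measure.

**Lemma A.1.** *For $1\le t\le n-n/\log^2n$, put $j=n-t$, $N=\binom{p_1}t$ and $\delta=N^{-1/j}$. Let $A_t$ be the set of points within $D\sqrt n\,\delta$ of the span of some $t$ pool columns, where $D\ge2$ is a large absolute constant. With probability tending to one, $\gamma(A_t)\ge e^{-Cn}$ for all such $t$. If $B=0$, the bound improves to $\gamma(A_t)\ge e^{-Cj^2/n}$.*

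**Proof of Lemma A.1.**

*Case 1: general $B$.* Draw a uniform $t$-subset $S$ of the pool. Draw $b$ supported on $S$, with the entries of $\sqrt t\,b_S$ independent and uniform on $[-2,-1]\cup[1,2]$. Let $\nu$ be the density, given the design, of $\widetilde Xb+\delta g$, where $g\sim\gamma$ is independent.

Let $(S',b',g')$ be an independent copy. Then $\mathrm E\int\nu^2$ is the density at zero of $\widetilde X(b-b')+\delta(g-g')$. Given $(b,b')$, this vector is normal with covariance $(\|b-b'\|^2+2\delta^2)I_n$. Thus
$$\mathrm E\int\nu^2\le \mathrm E\big(\|b-b'\|^2+\delta^2\big)^{-n/2}.$$
Put $i=|S\cap S'|$ and $x=1-i/t$. We have $\|b-b'\|^2\ge x+\|b_{S'}-b'_{S'}\|^2$, and $b'_{S'}$ has density at most $t^{t/2}$. Given $S$ and $S'$, the last expectation is therefore at most
$$t^{t/2}\int_{\mathbb R^t}(x+\delta^2+\|v\|^2)^{-n/2}dv=(\pi t)^{t/2}\frac{\Gamma(j/2)}{\Gamma(n/2)}(x+\delta^2)^{-j/2}\le C^n(x+\delta^2)^{-j/2}.$$
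The weighted arithmetic–geometric mean inequality gives $x+\delta^2\ge\delta^{2(1-x)}$. Hence $(x+\delta^2)^{-j/2}\le N^{i/t}\le(ep_1/t)^i$. Also
$$\mathrm P(|S\cap S'|\ge i)\le\binom ti(t/p_1)^i.\tag{19}$$
Summing over $i$ gives $\mathrm E\int\nu^2\le C^n(1+e)^t$. By Markov's inequality, with a larger $C$, we have $\int\nu^2\le C^n$ for all $t$ with probability tending to one.

With probability tending to one, the average squared norm of the pool columns of $\widetilde X$ is at most $Cn$. By sign symmetry of $b$, this implies $\int\|v\|^2\nu(v)\,dv\le Cn$. So $\nu$ puts mass at least $3/4$ on a centered ball $\Omega$ of radius $C\sqrt n$. It also puts mass at least $\mathrm P(\|g\|\le2\sqrt n)\ge3/4$ on $A_t$. By Cauchy–Schwarz, $A_t\cap\Omega$ has volume at least $1/(4\int\nu^2)$. The Gaussian density is at least $e^{-Cn}$ on $\Omega$, which proves the first bound.

*Case 2: $B=0$.* By Case 1 we may assume $j\le c_1n$, where $c_1=c_1(c_0)\le1/8$ is so small that $\delta\le(t/p_1)^{t/j}\le p_1^{-5}$. Put $u=D\sqrt j\,\delta\le1$. Let $f(v)$ count the $t$-subsets $S$ of the pool with $\operatorname{dist}(v,\mathcal V_S)\le u$. Almost surely $\int f\,d\gamma=N\pi_0$, where by (10)
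$$\pi_0=\mathrm P(\chi_j^2\le u^2)\ge e^{-1/2}(D\delta/\sqrt2)^j.$$

Suppose $|S\setminus S'|=i$. After projecting out $\mathcal V_{S\cap S'}$, the two spans are independent uniform $i$-dimensional subspaces of a space of dimension $j+i$. This pair therefore contributes
$$\pi_i=\mathrm E\big[F_{j,i}(u^2/\chi^2_{j+i})^2\big]$$
to $\mathrm E\int f^2d\gamma$. By (12), $\pi_i\le(e^3D\delta)^a$ for $0<a\le\min(2j,j+i-\frac12)$. We split the pairs into three classes. In these bounds $C$ is absolute and does not depend on $D$.

If $1\le i\le j$, take $a=j+i/2$ to get $\pi_i\le C^j\pi_0(e^3D\delta)^{i/2}$. Each $S$ has at most $p_1^{2i}$ such partners. The pairs with $0\le i\le j$ thus contribute at most $2C^jN\pi_0$. This is at most $(N\pi_0)^2$ for large $D$, because $N\pi_0\ge e^{-1/2}(D/\sqrt2)^j$.

If $i>j$ and $|S\cap S'|\ge j$, take $a=2j$ to get $\pi_i\le C^j\pi_0^2$. By (19), these pairs form a fraction at most $\{en^2/(jp_1)\}^j\le C^{-j}$ of all pairs. They contribute at most $(N\pi_0)^2$.

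The remaining pairs have $i>t-j\ge n/2$. Bounding the beta density gives
$$F_{j,i}(x)\le x^{j/2}\frac{\Gamma((j+i)/2)}{\Gamma(j/2+1)\Gamma(i/2)}.$$
With (9) and (10), this yields
$$\pi_i\le e\,\pi_0^2\,\frac{\Gamma((i+j)/2)\,\Gamma((i-j)/2)}{\Gamma(i/2)^2}\le e\,\pi_0^2\,e^{Cj^2/n},$$
since $(\log\Gamma)''(x)\le2/x$ for $x\ge1$.

By Markov's inequality, $\int f^2d\gamma\le5n^2e^{Cj^2/n}(N\pi_0)^2$ for all these $t$, with probability at least $1-1/n$. The second bound follows from $\gamma(A_t)\ge(\int f\,d\gamma)^2/\int f^2d\gamma$ and $j^2/n\ge n/\log^4n$. $\blacksquare$

The second result shows that a few reserve columns reach any set of this size with overwhelming probability. Put $\varrho=p^{c_0/(12+12c_0)}$, so that $p\ge n\varrho^{12}$.

**Lemma A.2.** *Let $1\le\lambda\le n\log n$. There is a nonrandom finite family $\mathcal B$ of unit vectors supported on the reserve, each satisfying $\|b\|_0\le C(1+\lambda/\log p)$ and $\|\mathbf Ab\|^2\le CBn$, with the following property. For any Borel sets $(E_b)_{b\in\mathcal B}$ with $\gamma(E_b)\ge e^{-\lambda}$,*
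$$\mathrm P(\mathbf Gb\notin E_b\text{ for all }b\in\mathcal B)\le e^{-n\varrho}.$$

**Proof of Lemma A.2.**

*Step 1: one block.* A block at level $\lambda$ consists of $l=\lceil2\lambda/\log\varrho\rceil\le2\lambda$ groups of $q=\lceil\varrho^5\rceil$ columns. Fix a sign for each column. Each choice of one column per group defines a unit vector $b$ with entries $\pm l^{-1/2}$.

Averaging over random signs shows that the signs can be fixed so that the mean of $\|\mathbf Ab\|^2$ over these $q^l$ vectors is at most $Bn$. Retain the vectors with $\|\mathbf Ab\|^2\le2Bn$, which are at least half of them. Write $\operatorname{av}$ for an average over retained vectors. For two independent unrestricted choices, $l\langle b,b'\rangle$ is binomial with parameters $l$ and $1/q$. Hence
$$\operatorname{av}_{b,b'}e^{2\lambda\langle b,b'\rangle}\le4(1+\varrho/q)^l\le4e^{2\lambda/\varrho^4}.$$

Consider sets $E_b$ indexed by the retained vectors, and shrink them so that $\gamma(E_b)=e^{-\lambda}$. For $0\le v<1$ put
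$$E_b'=\{u:\sqrt{1-v^2}\,\mathbf Gb+vu\in E_b\},\qquad f=e^\lambda\operatorname{av}_b\mathbf 1_{E_b'},\qquad W=\int f\,d\gamma.$$
Apply (13). The correlations are at most $\langle b,b'\rangle$ in the second moment of $W$, and at most $v^2+\langle b,b'\rangle$ in that of $f$. This gives
$$\mathrm EW=1,\qquad \mathrm EW^2\le4e^{2\lambda/\varrho^4},\qquad \mathrm E\int f^2d\gamma\le4e^{2\lambda v^2+2\lambda/\varrho^4}.\tag{20}$$

If $\lambda\le\varrho^4$, take $v=0$. By (20), with probability at least $1/(4e^2)$,
$$\mathbf Gb\in E_b\ \text{ for some }b.\tag{21}$$

If $\lambda>\varrho^4$, take $v=\varrho^{-1/2}$. The Paley–Zygmund inequality gives $\mathrm P(W\ge\frac12)\ge e^{-2\lambda/\varrho^4}/16$. By (14), except with probability $16\exp\{2\lambda/\varrho^4-\lambda/(4\varrho^3)\}$, the block of $\mathbf G$ lies within Frobenius distance $\sqrt{\lambda/\varrho^3}$ of a matrix with $W\ge\frac12$. Moving between the two matrices translates each $E_b'$ by at most $\sqrt\lambda/\varrho$. Then (15) with $\theta=1/\varrho$, followed by Jensen's inequality, gives
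$$W\ge e^{\lambda}(e^{-\lambda}/2)^{1+1/\varrho}e^{-\lambda/\varrho}\ge e^{-2\lambda/\varrho}/4.$$
By (20), $\int f^2d\gamma\le e^{4\lambda/\varrho}$ except with probability $4\exp(2\lambda/\varrho^4-2\lambda/\varrho)$. Cauchy–Schwarz now shows that, except with probability $\exp\{-\lambda/(5\varrho^3)\}$,
$$\gamma\Big(\bigcup_bE_b'\Big)\ge e^{-9\lambda/\varrho}.\tag{22}$$

*Step 2: several rounds.* Put $\lambda_1=\lambda$ and $\lambda_{i+1}=9\lambda_i/\varrho$, stopping at the first $r$ with $\lambda_r\le\varrho^4$. The number $r$ is bounded in terms of $c_0$. Divide the reserve into $r$ nearly equal parts.

A block at level $\lambda_i$ has at most $4\lambda_i\varrho^5$ columns, so part $i$ contains at least $n\varrho^6/\lambda_i$ disjoint blocks. Let $\mathcal B_i$ collect their retained vectors. The blocks are independent. So, for any given sets of measure at least $e^{-\lambda_i}$ indexed by $\mathcal B_i$, the relevant conclusion at level $\lambda_i$ fails with probability at most $e^{-n\varrho^2/30}$. That conclusion is (22) if $i<r$ and (21) if $i=r$.

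With $v=\varrho^{-1/2}$, let $\mathcal B$ consist of the unit vectors
$$b=\sqrt{1-v^2}\sum_{i<r}v^{i-1}b_i+v^{r-1}b_r,\qquad b_i\in\mathcal B_i.$$
They satisfy the stated bounds on $\|b\|_0$ and $\|\mathbf Ab\|$, and $|\mathcal B|\le e^{C(\lambda+\log p)}\le e^{n\varrho}$.

If $r>1$, expose part 1 and take a union bound over $(b_2,\dots,b_r)$. For each such tuple, the set of $u$ for which $\sqrt{1-v^2}\,\mathbf Gb_1+vu\in E_b$ for some $b_1$ then has measure at least $e^{-\lambda_2}$. These sets are independent of the remaining parts and serve as the targets for round 2. Continue in this way. In round $r$, (21) supplies a vector $b\in\mathcal B$ with $\mathbf Gb\in E_b$. The total failure probability is at most $r\exp(n\varrho-n\varrho^2/30)\le e^{-n\varrho}$. $\blacksquare$

**Proof of Lemma 3.7.** Take $\lambda_0=n$ for (6) and $\lambda_0=k^2/n$ for (7). Apply Lemma A.2 with $\lambda=C_1\lambda_0$, where $C_1$ is chosen below. Let $\ell$ be the largest support size in $\mathcal B$, and put
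$$d=s+1+\ell,\qquad t=m-d,\qquad j=k+d.$$
Note that $d\log p\le C(\lambda_0+s\log p)$. Both bounds therefore follow once we show
$$\Xi_m\le C\Big\{\frac nk\,d\log p+k\log\frac{en}{\lambda_0}+\frac n{\log n}\Big\}.\tag{23}$$
If $t<1$ or $d>k$, then (23) follows from $\Xi_m\le m\log p$.

Otherwise $k\le j\le2k$. Condition on a pool satisfying Lemma A.1, and use its notation $N,\delta,A_t$. Then $\gamma(A_t)\ge e^{-C\lambda_0}$, with $C$ independent of $C_1$. For a unit vector $z$, set
$$E_b=A_t-\mathbf Ab-\sqrt{\lambda_0}\,z.$$
The shift has squared norm at most $C\lambda_0$, since $\mathbf A=0$ in the case of (7). By (15) with $\theta=1$, we can fix $C_1$ so that $\gamma(E_b)\ge e^{-\lambda}$. By Lemma A.2, except with probability $e^{-n\varrho}$, some $b\in\mathcal B$ has $\widetilde Xb+\sqrt{\lambda_0}\,z\in A_t$. This implies
$$\operatorname{dist}(z,\mathcal S_{m-s-1})\le D\sqrt{n/\lambda_0}\,\delta.$$
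The unit sphere has a $\delta$-net of size at most $(3/\delta)^n\le\exp(2n\log^2n\log p)=e^{o(n\varrho)}$. A union bound over the net and over $m$ gives, with probability tending to one,
$$\delta_{m-s-1}\le(D+1)\sqrt{n/\lambda_0}\;N^{-1/j}.$$
Consequently
$$\Xi_m\le\Big\{\log\binom pm-\log N\Big\}+\frac dj\log N+k\log\big\{(D+1)\sqrt{n/\lambda_0}\big\}.$$
The first term is at most $d\log p+Cn/\log n$, because $\binom pm\le p^d\binom pt$ and $\binom pt/\binom{p_1}t\le(1+C/\log n)^t$. The second is at most $(d/k)\,n\log p$. This proves (23). $\blacksquare$

**Proof of Theorem 3.8.** The singular values of an $a\times b$ standard Gaussian matrix, $a\ge b$, lie within $\sqrt b+x$ of $\sqrt a$ with probability at least $1-2e^{-x^2/2}$ (Davidson and Szarek, 2001). Note that $\log p\le cn$, since $1\le s\le m_o$. Take $c\le1/100$ small. Union bounds then show that, with probability tending to one, all squared column norms before rescaling lie in $[n/2,2n]$, and
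$$\lambda_{\min}(X_U'X_U)\ge\tau^2/8\ \text{ for all }|U|\le2m_o,\qquad \lambda_{\min}(XX')\ge\frac{\tau^2p}{4n}.\tag{24}$$
We check Conditions 3.1 and 3.2 with $L=\log p$.

*The true model.* Write $\mu_{M_o}=X_{M_o}\beta$. By (2), $\beta-\beta^0_{M_o}=\sigma\zeta+(R_{M_o}/\sqrt V)\zeta'$, where $\zeta,\zeta'\sim\mathrm N(0,(X_{M_o}'X_{M_o})^{-1})$ and $R_{M_o}/\sqrt V\to\sigma$ in probability. By (24) and a union bound, $\min_j|\beta_j|\ge\beta_{\min}/2$ with joint probability tending to one, if $C$ is large. Any $b$ with $\|b\|_0<s$ vanishes at some index of $M_o$. Hence (24) gives
$$\|X'(\mu_{M_o}-Xb)\|^2\ge\frac{\tau^4p\,\beta_{\min}^2}{128\,n}\ge2\varepsilon_{M_o}.$$
This proves Condition 3.1.

*Models with $m\le m_o$.* Let $\mu=X_M\beta$ be admissible. Deleting coordinate $j$ in Definition 2.1 shows that
$$\beta_j^2\ge\psi_M\widehat\sigma_M^2\ge0.9\,C\sigma^2\log p,$$
by (8) and Lemma 3.4. Take $J=M\cap M_o$. By (24),
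$$\|(I_n-H_J)(\mu-\mu_0)\|^2\ge\frac{\tau^2}8\big(\|\beta_{M\setminus M_o}\|^2+\|\beta^0_{M_o\setminus M}\|^2\big)\ge100\,\sigma^2d\log p$$
for large $C$. Since $d\le m_o$, every such $M\ne M_o$ is separated.

*Models with $m>m_o$.* Since $\Sigma/\tau^2-I_p$ is positive semidefinite, the unscaled design divided by $\tau$ has the law of $\mathbf A+\mathbf G$, with $\mathbf A$ Gaussian and independent of $\mathbf G$. With probability tending to one, $\max_j\|a_j\|^2\le2n/\tau^2$. Conditioning on $\mathbf A$ and applying (6), the right side of (5) is $O(n^2/k)$. By (8), the left side is at least $(C-\log30)\,n^2/k$. So $M$ is covered for large $C$, and Theorem 3.6 applies. $\blacksquare$

**Proof of Theorem 3.9.** As in (24), with probability tending to one all eigenvalues of $XX'$ lie in $[p/(4n),4p/n]$. On this event $\Lambda_M\asymp mp/n$, and (3) gives
$$\psi_M\asymp m\{n^{0.51}+m(\log p)^{1.1}\}\tag{25}$$
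uniformly in $M$. Also $\log n\le G_n\le2.1\log n$.

*Part (i).* By (25), condition (8) holds for $m\le n/2$. Since $\widehat\sigma_{M_o}\to\sigma$ in probability, the assumed signal level implies that of Theorem 3.8. The proof of that theorem gives Condition 3.1, and Condition 3.2 for $m\le n/2$.

For $n/2<m\le K$, there is a fixed $\eta>0$ with $kG_n\ge(\kappa_++\eta)n$. In particular $k\gtrsim n/\log n$. By (7) and $s\log p=o(n/\log n)$, we get $\Xi_m\le o(kG_n)$ uniformly. By (25), $\log(\psi_M/30n)=G_n+O(1)$. Hence (5) holds, and Theorem 3.6 applies.

*Part (ii).* If $K=n-1$, take $k=1$. In the other case take $k=\lceil\kappa'n/G_n\rceil$, with $\kappa'$ strictly between the stated limit superior and $\kappa$. In both cases $m=n-k\le K$ and $k=O(n/\log n)$. We bound from below the total weight of the models $M\supset M_o$ of size $m$. Put
$$N=\binom p{m-1},\qquad u^2=\frac k{2e^6}\,(nN)^{-4/(2k+1)}.$$
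Since $\log N\ge cn\log p$ and $k=o(n)$, $u$ is eventually smaller than every fixed negative power of $p$.

Fix such an $M$. With $Z$ as in (2), define
$$q_M=\sum_{|S|=m-1}\mathrm P\big(\|(I_n-H_S)Z\|\le u\,\big|\,X\big).$$
We claim that $\mathrm Eq_M\to0$. Let $i=|M\setminus S|\ge1$. The component of $Z$ orthogonal to $\mathcal V_{M\cap S}$ has squared norm $\chi_i^2$. That orthogonal complement has dimension $k+i$, and the columns in $S\setminus M$ project onto an independent uniform subspace of it of dimension $i-1$. The expected summand is therefore $\mathrm EF_{k+1,i-1}(u^2/\chi_i^2)$.

Apply (12) with $a=\min(i,k+1)-\frac12$. If $i>k$, the bound is at most $(2e^6u^2/k)^{(2k+1)/4}=1/(nN)$, and there are at most $N$ sets $S$. If $i\le k$, the bound is at most $(2e^6u^2)^{i/4}$, and there are at most $p^{2i}$ sets $S$. Both contributions vanish, which proves the claim.

Call $M$ *good* if $q_M\le\frac12$ and $R_M\le\sigma\sqrt k\log n$. Since $R_M^2\sim\sigma^2\chi_k^2$ for $M\supset M_o$, each such $M$ is good with probability $1-o(1)$, uniformly. By Markov's inequality, with probability tending to one the number of good models is at least
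$$\tfrac12\binom{p-s}{m-s}\ge\tfrac12Np^{-s}=Ne^{-o(n)}.\tag{26}$$

By (25) and the eigenvalue bounds, $\mu\in\mathcal V_M$ is admissible whenever $\operatorname{dist}(\mu,\mathcal S_{m-1})\ge\zeta R_M$, where $\zeta^2=C(n/k)e^{G_n}$. Condition on $X$, $y$ and a value $V\le u^2/\zeta^2$. By Anderson's (1955) inequality, shifting a centered Gaussian vector cannot increase the probability of a centered ball. So for each $S$,
$$\mathrm P\big(\|(I_n-H_S)\mu_M\|<\zeta R_M\,\big|\,X,y,V\big)\le\mathrm P\big(\|(I_n-H_S)Z\|\le u\,\big|\,X\big).$$
For good $M$, (10) and $k\log(en/k)=o(n)$ now give
$$\mathrm E(h_M(\mu_M))\ge\tfrac12\mathrm P(V\le u^2/\zeta^2)\ge N^{-2k/(2k+1)}\exp\{-kG_n/2-o(n)\}.\tag{27}$$

Stirling's formula and $k\log\log n=o(n)$ give $\bar w(M)\ge\pi^{n/2}e^{-o(n)}$ for good $M$. On (16), we also have $w(M_o)\le\bar w(M_o)=(2e\sigma^2)^{-n/2}e^{o(n)}$. Combining these with (26) and (27), with probability tending to one,
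$$r_K(M_o|Y)\le\exp\Big\{-\frac{n\kappa-kG_n}2-\frac{\log N}{2k+1}+o(n)\Big\}.$$
If $k=\lceil\kappa'n/G_n\rceil$, the exponent is at most $-(\kappa-\kappa')n/2+o(n)$. If $k=1$, it is at most $-cn\log p+O(n)$. In both cases it tends to $-\infty$. $\blacksquare$
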